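# Extremal and Smooth Regression Functions with Set-Valued Outcome Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

With set-valued outcomes in $\mathbb R^d$, $d\ge2$, each bound on the conditional mean is attained by a vector-valued regression function. This paper asks how well these extremal functions can be estimated when only the bounds are known to be smooth. Suppose that the conditional support function is $\beta$-Hölder in $k$ regressors, the outcome has a bounded conditional second moment, and the design density on the unit cube is bounded above and below. The minimax squared error at a point, averaged over directions, has order $n^{-2\beta/(2\beta+k)}$ if $\beta>k$, $n^{-2/3}\log n$ if $\beta=k$, and $n^{-2\beta/(\beta+2k)}$ if $\beta<k$. The best rate for estimators that treat each direction separately is $n^{-\beta/(\beta+k)}$. For one regressor, twice differentiable bounds and sets of bounded diameter, we also show that bounding the second derivative of the true regression function by a large $\Lambda$ shrinks the identified set by exactly order $\Lambda^{-2}$ in the worst case.

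**Keywords:** Random sets; support function; exposed points; minimax rates; smooth selections.

## 1 Introduction

When an outcome is only known to lie in an observed convex set $\boldsymbol Y\subset\mathbb R^d$, its regression function is only known to lie in $M(x)=\mathbf E[\boldsymbol Y|\boldsymbol x=x]$. Inference usually concerns the support function $s(M(x),v)$, the largest value of the criterion $v^\top m(x)$ that is compatible with the data. With vector outcomes one also wants the regression function $m_v$ that attains this value. For instance, if $\boldsymbol Y$ is a firm's production set and $v$ is a price vector, then $s(M(x),v)$ is mean profit and $m_v(x)$ is mean net supply; compare Hildenbrand (1981).

Li, Molchanov, Molinari and Peng (2018), henceforth LMMP, set out to estimate all regression functions generated by selections of $\boldsymbol Y$. They apply a local linear smoother to every selection and collect the results. Their smoothness assumption, however, is placed on $s(M(x),v)$, and their error is measured on the support function. What does smoothness of the bounds imply for the regression functions themselves? For intervals nothing is lost, since the bounds are regression functions. We show that the answer is different for $d\ge2$.

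Our main result is the minimax rate for the extremal functions $m_v$. For a twice differentiable support function, the case considered by LMMP, the mean squared errors have the following orders.

| Regressors | Singleton outcomes | $m_v$, best direction-wise estimator | $m_v$, best estimator |
|---|---|---|---|
| $k=1$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/5}$ |
| $k=2$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-2/3}\log n$ |
| $k\ge3$ | $n^{-4/(k+4)}$ | $n^{-2/(k+2)}$ | $n^{-2/(k+1)}$ |

The precise model is given in Section 2. The third column bounds the performance of the LMMP estimator for every bandwidth that depends only on the design. It also covers nonlinear methods applied to one direction at a time. The last column is attained by smoothing the fine angular features of the sets with smaller bandwidths than the coarse ones. Its lower bound holds under the additive error model of LMMP when $k=1$. For $k\ge2$ it uses errors whose law varies with $x$.

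Our second result concerns identification with one regressor. Suppose that the bounds have second derivatives at most $L$, the sets have diameter at most $D$, and the true regression function has second derivative at most $\Lambda$. For intervals, the last restriction leaves $M(x_0)$ unchanged once $\Lambda\ge L$. For $d\ge2$ and $\Lambda\ge20L$, it shrinks $M(x_0)$ by order $D(L/\Lambda)^2$ in the worst case, with constants free of $d$.

**Related literature.** The support function approach to set-valued outcomes goes back to Beresteanu and Molinari (2008). Aswani (2017) proves consistency of a set-valued kernel smoother. Kurisu et al. (2025) connect set-valued regression to the Fréchet regression of Petersen and Müller (2019), and project signed averages onto the set of support functions, as we do. These papers measure the error of the set, by Hausdorff-type or $L_2$ distances. Guntuboyina (2012) and Cai et al. (2018) obtain optimal rates for a single body observed through noisy values of its support function. We know of no earlier minimax result for the functions $m_v$.

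Our loss is the Sobolev distance between convex bodies of Arnold and Wellerding (1992). Its square is at most a multiple of the Hausdorff distance on bounded families. Estimates of this kind are well known; see Chazal et al. (2010) and Hug and Schneider (2013). Combined with a Hausdorff error of order $n^{-2/5}$, they give a squared error of only $n^{-2/5}$. Coupling the resolutions in two variables is an idea familiar from hyperbolic wavelet estimators (Neumann, 2000) and multilevel Monte Carlo (Giles, 2008). Here the angular regularity is not assumed, but comes from convexity.

Lipschitz convex-valued maps in $\mathbb R^d$ have Lipschitz selections through every point of their graphs (Aubin and Frankowska, 1990, Ch. 9). Dentcheva (1998) constructs directionally differentiable selections through given points, and dense families of them from generalized Steiner points; see also Baier (2007). Sadowski (2013) gives dense families of smooth selections for a class of multifunctions, and Fefferman et al. (2016) prove finiteness principles for smooth selection. Section 5 determines how the density of such families depends on a bound for the second derivative.

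**Structure of the paper.** Section 2 defines the model and the loss. Section 3 treats direction-wise estimators and Section 4 gives the minimax rate. Section 5 studies identification, and Section 6 concludes. Appendix A contains the proofs.

## 2 Notation and preliminaries

Throughout, $d\ge2$ unless stated otherwise. A convex body is a non-empty compact convex subset of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball, $\|A\|=\max_{y\in A}|y|$, and $s_A(v)=s(A,v)=\max_{y\in A}v^\top y$. Integrals $dv$ are taken with respect to the uniform probability measure on $\mathbb S^{d-1}$.

For almost every $v$, the maximizer of $v^\top y$ over $A$ is unique and equals
$$e(A,v)=s_A(v)\,v+\nabla_{\mathbb S}\,s_A(v),\tag{1}$$
where $\nabla_{\mathbb S}$ is the spherical gradient. For the other $v$, let $e(A,v)$ be the maximizer of least norm.

We observe i.i.d. copies $(\boldsymbol x_i,\boldsymbol Y_i)$, $i=1,\dots,n$, of $(\boldsymbol x,\boldsymbol Y)$, where $\boldsymbol Y$ is a random convex body. The body $M(x)$ is determined by $s(M(x),v)=\mathbf E[s(\boldsymbol Y,v)|\boldsymbol x=x]$. The *extremal selections* and *extremal regression functions* are
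$$\boldsymbol y_{v}=e(\boldsymbol Y,v),\qquad m_v(x)=e(M(x),v).$$
The vector $\mathbf E[\boldsymbol y_v|\boldsymbol x=x]$ lies in $M(x)$ and maximizes $v^\top y$ there. It therefore equals $m_v(x)$ for almost every $v$. We write $\boldsymbol y_{i,v}=e(\boldsymbol Y_i,v)$.

For $\beta>0$, put $p=\lceil\beta\rceil-1$. Let $\Sigma(\beta,L)$ be the class of $C^p$ functions on $[0,1]^k$ whose derivatives of order $p$ are Hölder with exponent $\beta-p$ and constant $L$.

**Assumption A** (Design and kernel). *The regressor has a density $f$ on $[0,1]^k$ with $0<f_{\min}\le f\le f_{\max}<\infty$, and $x_0\in[0,1]^k$. The kernel $K$ is nonnegative and bounded, vanishes outside the unit ball, and is bounded away from zero near the origin.*

**Assumption B** (Responses). *For all $x$, $\mathbf E[\|\boldsymbol Y\|^2|\boldsymbol x=x]\le R^2$. For all $v\in\mathbb S^{d-1}$, the function $x\mapsto s(M(x),v)$ belongs to $\Sigma(\beta,L)$.*

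Fix $L,R>0$, and let $\mathcal P$ be the family of conditional laws satisfying Assumption B. The case $\beta=2$, $k=1$ corresponds to the smoothness assumption of LMMP. They additionally take the errors $s(\boldsymbol Y_i,\cdot)-s(M(\boldsymbol x_i),\cdot)$ to be i.i.d. given the design, and the diameters of the $\boldsymbol Y_i$ to be bounded. Both requirements hold in the subfamily $\mathcal P_0\subset\mathcal P$ where $\boldsymbol Y=M(\boldsymbol x)+\xi$ and $\xi$ is a centered Gaussian vector independent of $\boldsymbol x$.

The risk of an estimator $(\hat{\boldsymbol m}_v)_{v\in\mathbb S^{d-1}}$ is
$$\mathrm{MSE}(\hat{\boldsymbol m})=\mathbf E\int|\hat{\boldsymbol m}_v-m_v(x_0)|^2\,dv .$$
Let $H$ be the Sobolev space on the sphere with $\|g\|_H^2=\int(g^2+|\nabla_{\mathbb S}g|^2)\,dv$. By (1),
$$\int|e(A,v)-e(A',v)|^2\,dv=\|s_A-s_{A'}\|_H^2 .\tag{2}$$
Thus our loss dominates the $L_2$ loss of LMMP.

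Let $\pi_l$ be the projection onto spherical harmonics of degree $l$, and put $\Pi_{[N,N')}=\sum_{N\le l<N'}\pi_l$. These projections are orthogonal in $H$, and $\|\pi_lg\|_H^2=(1+\lambda_l)\|\pi_lg\|_{L_2}^2$ with $\lambda_l=l(l+d-2)$.

In Sections 3 and 4, constants depend only on $d,k,\beta,L,R,K,f_{\min},f_{\max}$. The symbol $\asymp$ denotes two-sided bounds valid for all large $n$.

## 3 Smoothing the extremal selections

Let $U(z)$ be the vector of monomials of degree at most $p$. For $0<h\le1$, put $z_i=(\boldsymbol x_i-x_0)/h$ and
$$\mathcal B_h=\frac1{nh^k}\sum_{i=1}^nU(z_i)U(z_i)^\top K(z_i).$$
One of the cubes $Q$ of side $1/2$ with a vertex at the origin satisfies $x_0+hQ\subset[0,1]^k$. Hence the eigenvalues of $\mathbf E\mathcal B_h$ are at least $2\mu_0$, for a constant $\mu_0>0$. On the event $\Omega_h$ that the eigenvalues of $\mathcal B_h$ are at least $\mu_0$, use the local polynomial weights
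$$\ell_i(h)=\frac1{nh^k}U(0)^\top\mathcal B_h^{-1}U(z_i)K(z_i).$$
Outside $\Omega_h$, set all weights to zero. Write
$$\hat{\boldsymbol s}_h=\sum_{i=1}^n\ell_i(h)\,s(\boldsymbol Y_i,\cdot),\qquad s_0=s(M(x_0),\cdot).$$

Convexity enters through two inequalities.

**Proposition 3.1.** *For every convex body $A$, Lipschitz function $g$ on the sphere and integer $N\ge0$,*
$$|\langle g,s_A\rangle_H|\le(2d-1)\|g\|_\infty\|A\|,\qquad \|\Pi_{[N,\infty)}s_A\|_H^2\le\frac{C\|A\|^2}{N+1}.\tag{3}$$

They give a bias-variance bound in each frequency band.

**Proposition 3.2.** *Under Assumptions A and B, for $n^{-1/k}\le h\le1$ and integers $0\le N<N'\le\infty$,*
$$\mathbf E\|\Pi_{[N,N')}(\hat{\boldsymbol s}_h-s_0)\|_H^2\le C\Big(\min\{(N')^2h^{2\beta},\,h^\beta\}+\frac1{(N+1)nh^k}\Big).\tag{4}$$

Call an estimator *direction-wise* if $\hat{\boldsymbol m}_v$ is a measurable function of $v$ and $(\boldsymbol x_i,\boldsymbol y_{i,v},\boldsymbol y_{i,-v})_{i\le n}$. The LMMP estimator $\sum_i\ell_i\boldsymbol Y_i$ is of this type whenever its weights depend only on the design. Indeed, for almost every $v$,
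$$e\Big(\sum_i\ell_i\boldsymbol Y_i,v\Big)=\sum_i\ell_i^+\boldsymbol y_{i,v}-\sum_i\ell_i^-\boldsymbol y_{i,-v}.$$
The definition also allows any nonlinear smoother whose tuning is carried out separately for each $v$.

**Theorem 3.3.** *Under Assumption A,*
$$\inf_{\hat{\boldsymbol m}\text{ direction-wise}}\ \sup_{\mathcal P}\ \mathrm{MSE}(\hat{\boldsymbol m})\asymp n^{-\beta/(\beta+k)}.$$
*The rate is attained by $\sum_i\ell_i(h)\boldsymbol y_{i,v}$ with $h=n^{-1/(\beta+k)}$. The lower bound also holds over $\mathcal P_0$.*

This is the classical rate for smoothness $\beta/2$. Taken one at a time, the extremal functions behave as if they had half the smoothness of the bounds.

## 4 The minimax rate

In (4), high frequencies have more bias and less variance than low frequencies, so they should be smoothed less. Put
$$h_j=(8^jn)^{-1/(2\beta+k)},\qquad J=\Big\lfloor\frac{\beta}{\beta+2k}\log_2n\Big\rfloor .\tag{5}$$
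Let $\Pi_j=\Pi_{[2^j-1,\,2^{j+1}-1)}$ for $0\le j<J$, and let $\Pi_J=\Pi_{[2^J-1,\,\infty)}$. Our estimator is
$$\hat{\boldsymbol M}^*=\operatorname*{arg\,min}_{A\text{ convex body}}\Big\|s_A-\sum_{j=0}^J\Pi_j\hat{\boldsymbol s}_{h_j}\Big\|_H,\qquad \hat{\boldsymbol m}_v^*=e(\hat{\boldsymbol M}^*,v).\tag{6}$$
The minimizer exists and is unique. In particular, the estimated extremal values are boundary points of a single non-empty convex set.

**Theorem 4.1.** *Under Assumption A, with the infimum taken over all estimators,*
$$\inf_{\hat{\boldsymbol m}}\ \sup_{\mathcal P}\ \mathrm{MSE}(\hat{\boldsymbol m})\asymp\gamma_n:=\begin{cases}n^{-2\beta/(2\beta+k)},&\beta>k,\\ n^{-2/3}\log n,&\beta=k,\\ n^{-2\beta/(\beta+2k)},&\beta<k.\end{cases}$$
*The estimator (6) attains this rate. If $\beta>k$, the lower bound also holds over $\mathcal P_0$.*

The rate in Theorem 3.3 is polynomially slower for every $\beta$ and $k$. With $\beta=2$ and $k=1$, the bandwidths in (5) decrease from $n^{-1/5}$ to order $n^{-1/2}$. By (2), the body $\hat{\boldsymbol M}^*$ then retains the rate $n^{-4/5}$ of LMMP for the set, and achieves it for the extremal functions as well.

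The set itself can be estimated in $L_2$ at the classical rate $n^{-2\beta/(2\beta+k)}$ for all $\beta$ and $k$, by smoothing $s(\boldsymbol Y_i,v)$. Hence, when $\beta\le k$, finding where the bounds are attained is strictly harder than finding their values.

*Remark 4.2.* For $\beta\le k$, our lower bound uses random segments whose orientation has a law depending on $x$. We do not determine the rate in this range under the i.i.d. additive errors of LMMP. The proof does give the lower bound $c\,n^{-\beta/k}$ over $\mathcal P_0$. So the classical rate is unattainable under such errors too when $k>2\beta$.

## 5 Smooth regression functions and sharpness of the bounds

We now take a scalar regressor ranging over $\mathbb R$, as LMMP do. Their assumptions imply the following one.

**Assumption C** (Smooth bounds). *There are $D,L>0$ such that $\operatorname{diam}M(x)\le D$ for all $x\in\mathbb R$, and $s(M(x),v)$ is twice differentiable in $x$ with $|\partial_x^2s(M(x),v)|\le L$ for all unit $v$.*

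For integrably bounded $\boldsymbol Y$, the regression functions compatible with the data are the measurable selections of $M$ (Molchanov, 2017, Sec. 2.1.6). Let $\mathcal M_\Lambda$ consist of the selections $m$ whose derivative is $\Lambda$-Lipschitz. If the true regression function is known to be this smooth, its identified set at $x_0$ is
$$M_\Lambda(x_0)=\{m(x_0):m\in\mathcal M_\Lambda\}\subset M(x_0).$$
For $d=1$, convex combinations of the two endpoint functions show that $M_L(x_0)=M(x_0)$.

Our tool is a taut string construction. It is a vector analogue, on the line, of the insertion lemma of Ilmanen (1993).

**Proposition 5.1.** *Let $F(x)$, $x\in\mathbb R$, be convex bodies. Suppose that $F$ is locally bounded, has a closed graph, and satisfies*
$$\tfrac12\big(F(x+t)+F(x-t)\big)\subset F(x)+\tfrac12\Lambda t^2B\qquad\text{for all }x,t.\tag{7}$$
*Then $F$ has a selection with $\Lambda$-Lipschitz derivative.*

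In particular, $\mathcal M_L$ is non-empty under Assumption C. Let $d_{\mathrm H}$ denote the Hausdorff distance.

**Theorem 5.2.** *(i) Under Assumption C, for every $\Lambda\ge20L$,*
$$d_{\mathrm H}\big(M(x_0),M_\Lambda(x_0)\big)\le45\,D\,(L/\Lambda)^2 .$$
*(ii) For all $d\ge2$, $D,L>0$ and $\Lambda\ge L$, there is an $M$ satisfying Assumption C with*
$$d_{\mathrm H}\big(M(x_0),M_\Lambda(x_0)\big)\ge\frac{D}{2592}\,(L/\Lambda)^2 .$$

Thus $M(x_0)$ need not be sharp under the smoothness restriction. The gap is, however, smaller than the sampling error $n^{-2/5}$ once $\Lambda/L$ is large compared with $n^{1/5}$.

The example in (ii) depends on $\Lambda$. A single example can also exclude most boundary points for all $\Lambda$ at once.

**Proposition 5.3.** *There is a planar $M$ satisfying Assumption C such that $M(0)$ is the unit disc and the following holds. For almost every point $y$ of the unit circle, $M$ has no selection of the form $m(x)=y+xb+O(x^2)$ as $x\to0$.*

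## 6 Conclusions

For multivariate set-valued outcomes, smoothness of the bounds does not pass to the individual regression functions. For identification with one regressor, the effect is of second order in $L/\Lambda$. For estimation of the extremal functions, the effect is polynomial in $n$ if directions are treated separately. Pooling directions removes it exactly when the smoothness exceeds the number of regressors. Adaptation to unknown $\beta$, the case left in Remark 4.2, and higher-order versions of Theorem 5.2 remain open.

## A Proofs of Main Results

**Proof of Proposition 3.1.** Let $\Delta$ be the spherical Laplacian, and suppose first that $s_A$ is smooth. The function $\mu=\Delta s_A+(d-1)s_A$ is the trace of the Hessian of the convex function $s(A,\cdot)$ on $\mathbb R^d$, evaluated on the sphere. Hence $\mu\ge0$ and $\int\mu\,dv=(d-1)\int s_A\,dv\le(d-1)\|A\|$. Integration by parts gives
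$$\langle g,s_A\rangle_H=\int g\,(d\,s_A-\mu)\,dv,$$
and the first inequality follows. A general $A$ is a Hausdorff limit of bodies with smooth support functions (Schneider, 2014, Sec. 3.4). Their gradients converge boundedly almost everywhere, so the inequality extends to $A$.

For the second inequality, the case $N=0$ follows from (1). The heat kernel $p_t(v,u)$ on the sphere is a probability density in $u$ with mean $e^{-(d-1)t}v$. Thus $\int|u-v|^2p_t(v,u)\,du\le2(d-1)t$. Since $s_A$ is $\|A\|$-Lipschitz, the function $g=s_A-e^{t\Delta}s_A$ satisfies $\|g\|_\infty\le\sqrt{2(d-1)t}\,\|A\|$. The first inequality now yields
$$\sum_l(1-e^{-t\lambda_l})\|\pi_ls_A\|_H^2=\langle g,s_A\rangle_H\le C\sqrt t\,\|A\|^2 .$$
Take $t=N^{-2}$ and use $\lambda_l\ge l^2$. □

**Proof of Proposition 3.2.** The entries of $\mathcal B_h$ have variance at most $C/(nh^k)$, so $\mathbf P(\Omega_h^c)\le C/(nh^k)$ by Chebyshev's inequality. Also, $|\ell_i(h)|\le C(nh^k)^{-1}\mathbf 1\{|z_i|\le1\}$. Put $W=\sum_i|\ell_i(h)|$. Since $nh^k\ge1$, the first two binomial moments give
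$$\mathbf EW^2\le C,\qquad\mathbf E\sum_i\ell_i(h)^2\le C/(nh^k).$$
With $\varepsilon_i=s_{\boldsymbol Y_i}-s_{M(\boldsymbol x_i)}$ and $b=\sum_i\ell_i(h)s_{M(\boldsymbol x_i)}-s_0$, we have
$$\hat{\boldsymbol s}_h-s_0=\mathbf 1_{\Omega_h}b+\sum_i\ell_i(h)\varepsilon_i-\mathbf 1_{\Omega_h^c}s_0 .$$
Write $\Pi=\Pi_{[N,N')}$, and note that $\|M(x)\|\le R$.

Given the design, the $\varepsilon_i$ are independent and centered in $H$. By (3), $\mathbf E[\|\Pi\varepsilon_i\|_H^2|\boldsymbol x_i]$ and $\|\Pi s_0\|_H^2$ are at most $C/(N+1)$. The last two terms therefore contribute at most $C/((N+1)nh^k)$.

On $\Omega_h$, the weights reproduce polynomials of degree $p$. Hence $W\ge1$, and Taylor's formula gives $\|b\|_\infty\le CWh^\beta$. For finite $N'$ this implies $\|\Pi b\|_H^2\le C(N')^2W^2h^{2\beta}$. Moreover, apply the first inequality in (3), with $g=b$, to each body in the definition of $b$. This gives
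$$\|\Pi b\|_H^2\le\langle b,b\rangle_H\le C\|b\|_\infty(W+1)\le CW^2h^\beta .$$
Taking expectations proves (4). □

**Tools for the lower bounds.** We use three facts.

*(a) Two points.* For probability laws $P_0,P_1$, vectors $t_0,t_1$ and any estimator $T$,
$$\mathbf E_0|T-t_0|^2+\mathbf E_1|T-t_1|^2\ge\tfrac12|t_0-t_1|^2\int\min(dP_0,dP_1).\tag{8}$$
By Pinsker's inequality, the integral is at least $1/2$ if the Kullback–Leibler divergence is at most $1/2$; see Tsybakov (2009, Ch. 2).

*(b) Planar bodies.* Identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^d$. Put $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta'=(-\sin\theta,\cos\theta)$. A $2\pi$-periodic $C^2$ function $G$ with $G+G''\ge0$ equals $s(A,u_\theta)$ for a planar body $A$. If the projection of $v$ on the plane is $tu_\theta$ with $0<t\le1$, then
$$s(A,v)=tG(\theta),\qquad e(A,v)=G(\theta)u_\theta+G'(\theta)u_\theta'.\tag{9}$$
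Under $dv$, the angle $\theta$ is uniform.

*(c) Nested bumps.* Fix a $C^\infty$ function $\psi:\mathbb R^k\to[0,1]$ that equals one for $|z|\le1/2$ and zero for $|z|\ge1$. Let $t_j=t_08^{-j/(2\beta+k)}$ with $t_0>0$, and let $|c_j|\le1$. Then every finite sum
$$\sum_jc_jt_j^\beta\,\psi\big((x-x_0)/t_j\big)$$
belongs to $\Sigma(\beta,C)$. Indeed, the derivatives of order $p+1$ of the $j$th term vanish unless $t_j/2\le|x-x_0|\le t_j$. At each $x$ this happens for a bounded number of $j$. So the derivatives of order $p+1$ of the sum are bounded by $C|x-x_0|^{\beta-p-1}$. Since $0<\beta-p\le1$, the integral of this bound along any segment of length $t$ is at most $Ct^{\beta-p}$.

**Proof of Theorem 3.3.** By (1), the risk of $\sum_i\ell_i(h)\boldsymbol y_{i,v}$ equals $\mathbf E\|\hat{\boldsymbol s}_h-s_0\|_H^2$. The upper bound follows from (4) with $N=0$ and $N'=\infty$.

For the lower bound, let $0<h\le1$ and let $N\le h^{-\beta/2}$ be a positive odd integer. For $\omega\in\{0,1\}$ and a small constant $a\in(0,1]$, define planar bodies by
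$$s(M^\omega(x),u_\theta)=\frac R4\Big(1+\omega\,a\,h^\beta\,\psi\Big(\frac{x-x_0}h\Big)\cos N\theta\Big).\tag{10}$$
This is a support function by (b), because $aN^2h^\beta\le1$. Let $\boldsymbol Y=M^\omega(\boldsymbol x)+\xi$ with $\xi\sim\mathcal N(0,R^2I_d/(4d))$. Then $\|\boldsymbol Y\|\le R/2+|\xi|$. By (c), both laws belong to $\mathcal P_0$ if $a$ is small.

By (9), the two extremal functions differ by
$$\delta_v(x)=\frac{Ra}4h^\beta\,\psi\Big(\frac{x-x_0}h\Big)\big(\cos N\theta\;u_\theta-N\sin N\theta\;u'_\theta\big).$$
In particular,
$$\int|\delta_v(x_0)|^2dv\ge c\,a^2N^2h^{2\beta}.\tag{11}$$
Since $N$ is odd, $\delta_{-v}=\delta_v$. Hence $\boldsymbol y_{i,-v}=\boldsymbol y_{i,v}-(R/2)u_\theta$ under both laws, and the opposite direction carries no further information. For fixed $v$, the available data form a Gaussian regression experiment. The divergence between its two laws is at most
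$$Cn\,\mathbf E|\delta_v(\boldsymbol x)|^2\le Ca^2nh^{k+2\beta}N^2.$$

Choose $h=n^{-1/(\beta+k)}$, and let $N$ be the largest admissible odd integer, so that $N\ge h^{-\beta/2}/3$. The divergence is at most $Ca^2$, which is at most $1/2$ for small $a$. Apply (8) for each $v$ and integrate. By (11), the two risks sum to at least $ch^\beta$. □

**Proof of Theorem 4.1.** Put $r_j=4^jh_j^{2\beta}$ and $\alpha_j=4^jh_j^\beta$. By (5),
$$r_j=\frac{2^{-j}}{nh_j^k}=n^{-\frac{2\beta}{2\beta+k}}\,4^{\frac{j(k-\beta)}{2\beta+k}},\qquad\alpha_j=\big(2^{j(\beta+2k)}n^{-\beta}\big)^{\frac1{2\beta+k}}.$$
The $\alpha_j$ increase geometrically, and $c\le\alpha_J\le1$. Also $r_J=4^{-J}\alpha_J^2\asymp n^{-2\beta/(\beta+2k)}$. Consequently, for every fixed $j_0\ge0$,
$$\sum_{j=j_0}^Jr_j\asymp\gamma_n .\tag{12}$$

*Upper bound.* For $j\le J$ we have $nh_j^k=2^j/\alpha_j^2\ge1$, so Proposition 3.2 applies. It gives $\mathbf E\|\Pi_j(\hat{\boldsymbol s}_{h_j}-s_0)\|_H^2\le Cr_j$ for $j<J$. The same bound holds for $j=J$, because $h_J^\beta=r_J/\alpha_J\le Cr_J$. By orthogonality and (12),
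$$\mathbf E\Big\|\sum_{j=0}^J\Pi_j\hat{\boldsymbol s}_{h_j}-s_0\Big\|_H^2\le C\gamma_n .$$

The support functions form a convex cone in $H$. This cone is closed: the inequality $s_A(v)\ge v^\top y$ for $y\in A$ gives $\|A\|^2\le2d\,\|s_A\|_{L_2}^2$, so Blaschke's selection theorem applies to any convergent sequence. The projection (6) is therefore well defined, and it does not increase the distance to $s_0$. Now use (2).

*Lower bounds over $\mathcal P_0$.* Take $N=1$ and $h=n^{-1/(2\beta+k)}$ in (10). Then $\boldsymbol Y$ is a disc of known radius with a Gaussian center. The divergence between the laws of the full sample is at most $Ca^2nh^{2\beta+k}=Ca^2$. By (8) and (11), the minimax risk is at least $cn^{-2\beta/(2\beta+k)}$. This settles the case $\beta>k$.

For Remark 4.2, take instead $h=c_0n^{-1/k}$ and the largest admissible $N$. If $c_0$ is small, then with probability at least $1/2$ no design point lies within $h$ of $x_0$. On this event the two laws agree, so (8) and (11) give the bound $ch^\beta\asymp n^{-\beta/k}$.

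*Lower bound for $\beta\le k$.* Let $w$ be an orthonormal wavelet of class $C^1$, supported in $[0,S]$, with $\int w(t)\,dt=\int tw(t)\,dt=0$ (Daubechies, 1992). Its primitive $\chi(t)=\int_0^tw$ is $C^2$, is supported in $[0,S]$, and has integral zero. Fix $j_0\ge0$ with $2^{j_0}\ge S$. For $j_0\le j\le J$ and $1\le\nu\le2^j$, the function $\chi_{j\nu}(\theta)=\chi(2^j\theta-\nu)$ is supported in $(0,\pi)$. Extend it with period $\pi$. For $\omega=(\omega_{j\nu})$ with entries in $\{0,1\}$, put
$$g_\omega(x,\theta)=a\sum_{j,\nu}\omega_{j\nu}\,h_j^\beta\,\psi\Big(\frac{x-x_0}{h_j}\Big)\chi_{j\nu}(\theta).$$
For each $j$ and $\theta$, a bounded number of the $\chi_{j\nu}$ contribute. Hence, for small $a$,
$$|g_\omega+\partial_\theta^2g_\omega|\le Ca\sum_{j\le J}\alpha_j\le Ca\le\tfrac12 .$$
Thus $q_\omega(x,\cdot)=(1+g_\omega+\partial^2_\theta g_\omega)/\pi$ is a probability density on $[0,\pi)$, bounded below by $1/(2\pi)$.

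Given $\boldsymbol x=x$, draw $\phi$ from this density, and let $\boldsymbol Y$ be the segment with endpoints $\pm Ru'_\phi$. Then $\|\boldsymbol Y\|=R$ and $s(\boldsymbol Y,u_\theta)=R|\sin(\theta-\phi)|$. For a $\pi$-periodic $C^2$ function $G$, two integrations by parts give
$$\int_0^\pi|\sin(\theta-\phi)|\,(G+G'')(\phi)\,d\phi=\int_0^\pi\sin t\;(G+G'')(\theta+t)\,dt=2G(\theta).$$
Therefore
$$s(M^\omega(x),u_\theta)=\frac{2R}\pi\big(1+g_\omega(x,\theta)\big).$$
By (9) and (c), all these laws belong to $\mathcal P$ if $a$ is small.

Suppose that $\omega$ and $\omega'$ differ only at $(j,\nu)$. Bound the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence. The divergence between the two sample laws is then at most
$$Cn\,a^2h_j^{2\beta+k}\int_0^\pi(\chi_{j\nu}+\chi_{j\nu}'')^2d\theta\le Ca^2\,n\,h_j^{2\beta+k}\,8^j=Ca^2,$$
which is at most $1/2$ for small $a$.

The vector fields $\Phi_{j\nu}(v)=\chi'_{j\nu}(\theta)u'_\theta$ are orthogonal in $L_2(dv;\mathbb R^d)$, with squared norms $2^j/\pi$. By (9), the coefficient of $v\mapsto m_v(x_0)$ along $\Phi_{j\nu}$ is $(2Ra/\pi)h_j^\beta\omega_{j\nu}$. Write the corresponding coefficient of an arbitrary estimator as $(2Ra/\pi)h_j^\beta\hat\omega_{j\nu}$. Bessel's inequality gives
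$$\int|\hat{\boldsymbol m}_v-m_v(x_0)|^2dv\ge c\sum_{j,\nu}2^jh_j^{2\beta}(\hat\omega_{j\nu}-\omega_{j\nu})^2 .$$
Average the risk over all $\omega$ and apply (8) in each coordinate, as in Assouad's lemma. The average is at least $c\sum_{j=j_0}^J4^jh_j^{2\beta}$, which has order $\gamma_n$ by (12). □

**Proof of Proposition 5.1.** Let $t=2^{-q}$. Minimize $\sum_i|y_{i+1}-y_i|^2$ over $y_i\in F(it)$, $|i|\le4^q$. At a minimizer, each interior $y_i$ is the point of $F(it)$ nearest to $(y_{i-1}+y_{i+1})/2$. By (7),
$$|y_{i+1}-2y_i+y_{i-1}|\le\Lambda t^2 .$$
The piecewise linear interpolants thus have bounded values at $0$ and $1$, and consecutive slopes that differ by at most $\Lambda t$. They are uniformly bounded and uniformly Lipschitz on bounded intervals. As $q\to\infty$, a subsequence converges locally uniformly to a function $m$, which is a selection because $F$ has a closed graph.

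Summing the displayed inequality and passing to the limit gives $|m(x+u)-2m(x)+m(x-u)|\le\Lambda u^2$ for all $x,u$. So, for every unit $v$, the function $v^\top m+\Lambda x^2/2$ is convex and $v^\top m-\Lambda x^2/2$ is concave. Hence $m'$ exists and is $\Lambda$-Lipschitz. □

**Proof of Theorem 5.2.** Take $x_0=0$. Assumption C implies that
$$d_{\mathrm H}\Big(M(x),\tfrac12\big(M(x+t)+M(x-t)\big)\Big)\le\tfrac12Lt^2 .\tag{13}$$

*(i)* Fix $y\in M(0)$ and define
$$\lambda=\frac{\Lambda-4L}6,\qquad h^2=\frac D{2(\lambda-L)},\qquad\epsilon=\frac{L^2h^2}\lambda,\qquad\varrho(x)=\epsilon+\lambda x^2 .$$
By (13), $y=(y_++y_-)/2+\zeta$ with $y_\pm\in M(\pm h)$ and $|\zeta|\le Lh^2/2$. Let $P(x)=y+x(y_+-y_-)/(2h)$. We claim that
$$\operatorname{dist}(P(x),M(x))\le\varrho(x)/2\qquad\text{for all }x.\tag{14}$$

For unit $v$, the function $\varphi(x)=v^\top P(x)-s(M(x),v)$ satisfies
$$|\varphi''|\le L,\qquad-D\le\varphi(0)\le0,\qquad\varphi(\pm h)\le Lh^2/2 .$$
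For $x\ge0$, linear interpolation at $0$ and $h$ gives
$$\varphi(x)\le(1-x/h)\varphi(0)+\tfrac12Lhx+\tfrac12Lx|x-h| .$$
If $x\le h$, the right-hand side is at most $Lhx\le\varrho(x)/2$. If $x\ge h$, it is at most
$$D(x/h-1)+\tfrac12Lx^2\le\Big(\frac D{4h^2}+\frac L2\Big)x^2=\tfrac12\lambda x^2 .$$
Negative $x$ are treated in the same way. Taking the supremum over $v$ proves (14).

Put $F(x)=M(x)\cap(P(x)+\varrho(x)B)$. This map has non-empty values, is locally bounded and has a closed graph. To check (7), let $\bar z$ be the midpoint of a point of $F(x+t)$ and a point of $F(x-t)$. Write $\varrho=\varrho(x)$. Then $|\bar z-P(x)|\le\varrho+\lambda t^2$. By (13), some $z\in M(x)$ has $|z-\bar z|\le Lt^2/2$. Hence $|z-P(x)|\le\varrho+\eta$, where $\eta=(\lambda+L/2)t^2$.

By (14), choose $z_0\in M(x)$ with $|z_0-P(x)|\le\varrho/2$. With $\vartheta=\eta/(\eta+\varrho/2)$, the point $z'=(1-\vartheta)z+\vartheta z_0$ belongs to $F(x)$, and
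$$|z'-z|\le\vartheta(3\varrho/2+\eta)\le3\eta .$$
Thus $|z'-\bar z|\le(2L+3\lambda)t^2=\Lambda t^2/2$, which is (7). Proposition 5.1 provides $m\in\mathcal M_\Lambda$ with
$$|m(0)-y|\le\epsilon=\frac{18DL^2}{(\Lambda-4L)(\Lambda-10L)}\le45D(L/\Lambda)^2 .$$

*(ii)* By rescaling $x$ and the outcome, assume that $D=L=1$ and $\Lambda\ge1$. Put $\tau=1/(36\Lambda)$ and $z(x)=\frac14\sin(12\sqrt\Lambda\,x)$. In a coordinate plane, consider the pentagons
$$M(x)=\big\{(y_1,y_2):\ |y_1|\le\tfrac13,\ -\tfrac13\le y_2\le-\tau|y_1-z(x)|\big\}.$$
They have diameter less than one, and their edge normals do not depend on $x$. The two lower vertices are fixed. The two upper corners are $(\pm\frac13,-\tau(\frac13\mp z))$. The apex $(z,0)$ is the maximizer when $|v_1|\le\tau v_2$. So, for each unit $v$, the support function is affine in $z$ with slope at most $\tau$ in absolute value. Since $|z''|\le1/\tau$, Assumption C holds.

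Let $m=(m_1,m_2)\in\mathcal M_\Lambda$. For all $t>0$ we have $|m_1'|\le1/(3t)+\Lambda t/2$, and hence $|m_1'|\le\sqrt\Lambda$. Now take $t=\tau/\sqrt\Lambda$. Then $12\sqrt\Lambda\,t\le1$, so $z(t)=-z(-t)\ge2\sqrt\Lambda\,t$. Therefore
$$\begin{aligned}m_2(0)&\le\tfrac12\big(m_2(t)+m_2(-t)\big)+\tfrac12\Lambda t^2\\&\le-\tfrac\tau2\big(2z(t)-|m_1(t)-m_1(-t)|\big)+\tfrac12\Lambda t^2\\&\le-\tau\sqrt\Lambda\,t+\tfrac12\Lambda t^2=-\tfrac12\tau^2 .\end{aligned}$$
The apex $(0,0)\in M(0)$ is thus at distance at least $1/(2592\Lambda^2)$ from $M_\Lambda(0)$. □

**Proof of Proposition 5.3.** Let $\sigma(t)=t\psi(t)$, with $\psi$ as in (c) for $k=1$, and define
$$G(x,\theta)=1+\frac14\sum_{j\ge1}j^{-1/2}\,4^{-j}\,\sigma(2^jx)\cos(2^j\theta).$$
For each $x$ the sum has finitely many nonzero terms, and $\sum_j|\sigma(2^jx)|\le2$. Hence $G+\partial_\theta^2G\ge1/2$. So $G(x,\cdot)$ is the support function of a body $M(x)$ of bounded diameter, and $M(0)$ is the unit disc.

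The series for $\partial_xG$ converges uniformly. For $x\ne0$, at most two terms of $\partial_x^2G$ are nonzero, and they tend to zero as $x\to0$. Thus $G$ is $C^2$ in $x$ with a uniformly bounded second derivative, and Assumption C holds. Put
$$q(\theta)=\partial_xG(0,\theta)=\frac14\sum_{j\ge1}j^{-1/2}2^{-j}\cos(2^j\theta).$$

Suppose that $m(x)=u_{\theta_0}+xb+O(x^2)$ is a selection. The inequality $u_\theta^\top m(x)\le G(x,\theta)$ gives, for small $|x|$ and all $\theta$,
$$x\big(u_\theta^\top b-q(\theta)\big)\le\tfrac12(\theta-\theta_0)^2+Cx^2 .$$
At $\theta=\theta_0$ this forces $q(\theta_0)=u_{\theta_0}^\top b$. Taking $x=\pm|\theta-\theta_0|$ then shows that the difference quotients of $q$ at $\theta_0$ are bounded.

By Stepanov's theorem, $q$ is differentiable at almost every such $\theta_0$. By Fatou's theorem, the series $\sum_jj^{-1/2}\sin(2^j\theta_0)$ is Abel summable wherever $q$ is differentiable. But a lacunary series whose coefficients are not square summable is Abel summable only on a null set (Zygmund, 2002, Ch. III, §7 and Ch. V, §6). Hence these $\theta_0$ form a null set. □

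## References

Arnold, R. and A. Wellerding (1992). On the Sobolev distance of convex bodies. *Aequationes Math.* 44.

Aswani, A. (2017). Statistics with set-valued functions: applications to inverse approximate optimization. arXiv:1702.00708.

Aubin, J.-P. and H. Frankowska (1990). *Set-Valued Analysis*. Birkhäuser.

Baier, R. (2007). Generalized Steiner selections applied to standard problems of set-valued numerical analysis. In *Differential Equations, Chaos and Variational Problems*. Birkhäuser.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76.

Cai, T. T., A. Guntuboyina, and Y. Wei (2018). Adaptive estimation of planar convex sets. *Ann. Statist.* 46.

Chazal, F., D. Cohen-Steiner, and Q. Mérigot (2010). Boundary measures for geometric inference. *Found. Comput. Math.* 10.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

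Dentcheva, D. (1998). Differentiable selections and Castaing representations of multifunctions. *J. Math. Anal. Appl.* 223.

Fefferman, C., A. Israel, and G. K. Luli (2016). Finiteness principles for smooth selection. *Geom. Funct. Anal.* 26.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Guntuboyina, A. (2012). Optimal rates of convergence for convex set estimation from support functions. *Ann. Statist.* 40.

Hildenbrand, W. (1981). Short-run production functions based on microdata. *Econometrica* 49.

Hug, D. and R. Schneider (2013). Hölder continuity of normal cycles and of support measures of convex bodies. arXiv:1310.1514.

Ilmanen, T. (1993). The level-set flow on a manifold. *Proc. Sympos. Pure Math.* 54, Part 1.

Kurisu, D., Y. Okamoto, and T. Otsu (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

Li, Q., I. Molchanov, F. Molinari, and S. Peng (2018). Local regression smoothers with set-valued outcome data. Working paper, version of September 17, 2018.

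Molchanov, I. (2017). *Theory of Random Sets* (2nd ed.). Springer.

Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* 10.

Petersen, A. and H.-G. Müller (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Sadowski, J. (2013). Smooth selections of convex-valued multifunctions. *J. Convex Anal.* 20.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.). Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zygmund, A. (2002). *Trigonometric Series* (3rd ed.). Cambridge University Press.
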